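\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem*{mainthm}{Main Theorem}
\newtheorem*{thmA}{Theorem A}
\newtheorem*{thmB}{Theorem B}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nt}{\lfloor nt\rfloor}
\newcommand{\ind}{\mathbf{1}}
\title{The Raikov and Donsker theorems for $U$-statistics with arbitrary kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
For a $U$-statistic of any order $m$, with no moment or non-degeneracy assumption on the kernel, three properties are shown to be equivalent: asymptotic normality under some deterministic norming, relative stability of the jackknife variance, and a Donsker theorem for the Studentized process. When they hold, there is an integer $r\in\{1,\dots,m\}$ such that the rate of convergence is $n^{-r/2}$ up to a slowly varying factor, the jackknife overestimates the asymptotic variance by exactly the factor $r$, and the limit process is a Wiener process run at time $t^r$. The kernels with these properties are described by explicit conditions on their truncations.
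\end{abstract}

\section{Introduction and Background}

Let $X_1,X_2,\dots$ be independent random elements of a measurable space $S$ with common law $F$. A \emph{kernel of order $k$} is a symmetric measurable function from $S^k$ to $\mathbb R$. Fix a kernel $h$ of order $m\ge1$, which need not be integrable. Put $[n]=\{1,\dots,n\}$ and $X_I=(X_i)_{i\in I}$. For a finite index set $A$ with $|A|\ge m$ let
$$U_A=\binom{|A|}{m}^{-1}\sum_{I\subset A,\ |I|=m}h(X_I).$$
Then $U_n=U_{[n]}$ is the $U$-statistic of Hoeffding \cite{hoef}, and
$$s_n^2=\frac{n-1}{n}\sum_{i=1}^n\bigl(U_{[n]\setminus\{i\}}-U_n\bigr)^2$$
is its jackknife variance estimator (cf.\ Arvesen \cite{arv}). Ratios with a zero denominator are read as zero, and $W,W_1,W_2,\dots$ are independent standard Wiener processes. We write $Y\in DAN$ if $Y$ is in the domain of attraction of the normal law.

For sums the theory of Studentization is complete.

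\begin{thmA}
Let $Y_1,Y_2,\dots$ be i.i.d., non-degenerate and centered, and put $S_n=\sum_{i\le n}Y_i$, $V_n^2=\sum_{i\le n}Y_i^2$. The following are equivalent:
\begin{itemize}
\item[(a)] $Y_1\in DAN$;
\item[(b)] $V_n/B_n\to_P1$ for some constants $B_n$;
\item[(c)] $S_{\nt}/V_n\to_dN(0,t)$ for every $t\in(0,1]$;
\item[(d)] $S_{\nt}/V_n\to_dW(t)$ on $D[0,1]$.
\end{itemize}
\end{thmA}

The equivalence of (a) and (b) is Raikov's theorem. The rest is due to Gin\'e, G\"otze and Mason \cite{ggm}, who need only $t=1$ in (c), and to Cs\"org\H o, Szyszkowicz and Wang \cite{csw03}. Li, Liu, Shao, Shi and Xu \cite{li} have recently proved the converse for independent triangular arrays.

For integrable $h$ put $\tilde h_1(x)=\E h(x,X_2,\dots,X_m)-\E h$. Building on \cite{mil,csw08,nas1}, Nasari \cite{nas2} carried one direction of Theorem A over to $U$-statistics.

\begin{thmB}
If $\E|h|^{5/3}<\infty$ and $\tilde h_1(X_1)\in DAN$, then $s_n/c_n\to_P1$ for some constants $c_n$, and, with $\theta=\E h$,
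\begin{equation}\label{don}
\frac{\nt}{n}\,\frac{U_{\nt}-\theta}{s_n}\longrightarrow_dW(t)\quad\text{on }D[0,1].
\end{equation}
\end{thmB}

\begin{remark}
The process in \eqref{don} is set to zero for $t<m/n$. Since the limit is continuous, the Skorokhod and sup-norm versions of the statement agree. The denominator printed in \cite{nas2} is $\sqrt n\,s_n$. Theorem B and Corollary 1 of that paper show that $ns_n$ is intended.
\end{remark}

Later work has refined the sufficient conditions. See de Jong \cite{dj}, D\"obler and Peccati \cite{dp} and D\"obler, Kasprzak and Peccati \cite{dkp} for Gaussian limits, Juergens \cite{jue} for consistency of the jackknife, and Jing, Liu, Wang and Zhou \cite{jing} for rates. All of these impose moment conditions. Converses without such conditions are known for the strong law (Lata{\l}a and Zinn \cite{lz}), for the law of the iterated logarithm \cite{gklz,al}, and for the norming $n^{m/2}$: Gin\'e and Zinn \cite{gz94} showed that $n^{m/2}U_n$ is tight only if $h$ is square integrable and completely degenerate. To our knowledge, no converse has been published for asymptotic normality under an unspecified norming, or for either conclusion of Theorem B.

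This paper proves the counterpart of all four statements of Theorem A for every kernel. The answer cannot be phrased in terms of $\tilde h_1$, because \eqref{don} may hold with $\tilde h_1=0$. It also involves an integer invariant that is invisible when $m=1$.

\section{Statement of the results}

\begin{mainthm}
For an arbitrary kernel $h$ of order $m$, the following are equivalent:
\begin{itemize}
\item[(a)] $(U_n-a_n)/b_n\to_dN(0,1)$ for some constants $a_n$ and $b_n>0$;
\item[(b)] $s_n/c_n\to_P1$ for some constants $c_n>0$;
\item[(c)] there is a real $\theta$ such that, for every $t\in(0,1]$, $(U_{\nt}-\theta)/s_n$ converges in distribution to a centered non-degenerate normal law;
\item[(d)] there are a real $\theta$ and an integer $r\in\{1,\dots,m\}$ such that
$$\Bigl(\frac{\nt}{n}\Bigr)^{r}\,\frac{U_{\nt}-\theta}{s_n}\longrightarrow_d\frac{W(t^r)}{\sqrt r}\quad\text{on }D[0,1].$$
\end{itemize}
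In that case $\theta$ and $r$ are unique, and any constants as in (a) satisfy
\begin{equation}\label{index}
b_n=n^{-r/2}\ell(n),\qquad \frac{a_n-\theta}{b_n}\to0,\qquad \frac{s_n^2}{b_n^2}\longrightarrow_Pr,
\end{equation}
where $\ell$ is slowly varying.
\end{mainthm}

We call $r$ the \emph{index} of $h$. Every value $1,\dots,m$ occurs (Example 1). Since $U_n\to_P\theta$, we have $\theta=\E h$ if $h$ is integrable. In particular, \eqref{don} holds for some $\theta$ if and only if $U_n$ is asymptotically normal with index one.

Efron and Stein \cite{es} showed that the jackknife is biased upward in expectation. By \eqref{index}, whenever a central limit theorem holds, the jackknife is off by an integer factor in probability. This factor can be read from the data.

\begin{corollary}
Assume (a), and let $\hat r_n$ be an element of $\{1,\dots,m\}$ nearest to $\log_2(s^2_{\lfloor n/2\rfloor}/s_n^2)$. Then $\P(\hat r_n=r)\to1$, and
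$$\frac{U_n-\theta}{s_n}\longrightarrow_dN(0,1/r),\qquad \sqrt{\hat r_n}\,\frac{U_n-\theta}{s_n}\longrightarrow_dN(0,1).$$
\end{corollary}

Thus one confidence interval is asymptotically exact for every asymptotically normal $U$-statistic, and the usual jackknife interval is exact or conservative. The next result locates the moment threshold above which the projection condition of Theorem B is necessary.

\begin{corollary}
Let $m\ge2$.
\begin{itemize}
\item[(i)] If $\E|h|^{4/3}<\infty$ and $\tilde h_1(X_1)\in DAN$, then \eqref{don} holds with $\theta=\E h$.
\item[(ii)] If $\E|h|^p<\infty$ for some $p>4/3$ and \eqref{don} holds, then $\tilde h_1(X_1)\in DAN$.
\item[(iii)] There is a kernel with $\E|h|^{4/3}<\infty$ and $\tilde h_1=0$ for which \eqref{don} holds.
\end{itemize}
\end{corollary}

\begin{remark}
Condition (c) cannot be restricted to $t=1$. Take $m=2$ and $h(x,y)=x_1y_2+x_2y_1$, with independent random signs as coordinates. Then $nU_n\to_d2Z_1Z_2$, while $U_n/s_n\to_dZ_1Z_2/(Z_1^2+Z_2^2)^{1/2}\sim N(0,1/4)$, where $Z_1,Z_2$ are independent standard normal. We do not settle whether, for $m\ge2$, a \emph{standard} normal limit at the single time $t=1$ implies (a).
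\end{remark}

The Main Theorem rests on a substitute for the Hoeffding decomposition, which we now describe. Its ingredients depend on $n$, and we usually suppress this. Put $\mu=nF$. For a function $f$ on $S^k$, let $\|f\|$ be its norm in $L^2(\mu^k)$. For a kernel $f$ of order $k$ let
$$\|f\|_{\op}=\max_{1\le j<k}\ \sup_{\|u\|,\|u'\|\le1}\int f(x,y)u(x)u'(y)\,\mu^j(dx)\mu^{k-j}(dy),$$
with $\|f\|_\op=0$ if $k=1$. For bounded $f$, the Hoeffding projections are
$$\pi_jf(x_1,\dots,x_j)=(\delta_{x_1}-F)\otimes\dots\otimes(\delta_{x_j}-F)\otimes F^{k-j}f,\qquad 0\le j\le k.$$
A kernel is \emph{canonical} if its $F$-integral in one variable vanishes.

\begin{definition}
Let $f$ be a kernel of order $k\ge1$. We define sets $H_j\subset S^j$ of \emph{heavy} tuples for $j=k,k-1,\dots,1$. Put $H_k=\{|f|>1\}$, $u_k=f^2\wedge1$, and $u_l=\ind_{H_l}$ for $l<k$. Given $H_{j+1},\dots,H_k$, call a tuple \emph{$j$-clean} if none of its proper subtuples of length greater than $j$ is heavy. Put
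$$w_j(x)=\sum_{l=j+1}^k\int u_l(x,y)\,\ind\{(x,y)\text{ is $j$-clean}\}\,\mu^{l-j}(dy),\qquad H_j=\{w_j>1\}.$$
Let $H_l^0$ be the set of heavy $l$-tuples with no heavy proper subtuple, and set
$$\beta(f)=\sum_{l=1}^k\mu^l(H_l^0),\qquad \bar f(x)=f(x)\,\ind\{\text{neither $x$ nor a subtuple of $x$ is heavy}\}.$$
\end{definition}

This is a variant of the truncation of Lata{\l}a and Zinn \cite{lz}. For $k=1$ it gives $\beta(f)=n\P(|f(X_1)|>1)$ and $\bar f=f\ind\{|f|\le1\}$.

Given constants $a_n$ and $b_n>0$, start from $f_m=(h-a_n)/\bigl(b_n\binom nm\bigr)$. For $k=m,\dots,1$ put
\begin{equation}\label{rec}
g_k=\pi_k\bar f_k,\qquad f_{k-1}(x_1,\dots,x_{k-1})=(n-k+1)\sum_{J\subset[k-1]}\frac{\pi_{|J|}\bar f_k(x_J)}{k-|J|}.
\end{equation}
Thus $g_k$ is a canonical kernel of order $k$, and $f_0$ is a number. Write $v_{n,k}=\|g_k\|^2/k!$, and consider the condition
\begin{itemize}
\item[(C)] $f_0=O(1)$ and, for all $k\in[m]$ and $\eps>0$,
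$$\beta(f_k/\eps)\to0,\qquad\|g_k\|_\op\to0,\qquad v_{n,k}=O(1).$$
\end{itemize}
Call a sequence $Z_n$ \emph{asymptotically sub-Gaussian} if there is a $K$ such that $\limsup_n\P(|Z_n|>x)\le Ke^{-x^2/K}$ for all $x>0$.

\begin{theorem}
\begin{itemize}
\item[(i)] $(U_n-a_n)/b_n$ is asymptotically sub-Gaussian if and only if (C) holds.
\item[(ii)] Assume (C). Along any subsequence on which $f_0\to\alpha$ and $v_{n,k}\to v_k$ for all $k$, and for every $\delta\in(0,1)$,
$$\frac{U_{\nt}-a_n}{b_n}\longrightarrow_d\alpha+\sum_{k=1}^m\sqrt{v_k}\,\frac{W_k(t^k)}{t^k}\ \text{ on }D[\delta,1],\qquad\frac{s_n^2}{b_n^2}\longrightarrow_P\sum_{k=1}^mkv_k.$$
\item[(iii)] If $\P(s_n>Kb_n)\to0$ for some $K$, then (C) holds with $a_n$ a median of $U_n$.
\end{itemize}
\end{theorem}

\begin{remark}
By (i) and (ii), statement (a) of the Main Theorem holds with given $a_n,b_n$ if and only if (C) holds, $f_0\to0$ and $\sum_kv_{n,k}\to1$. This is an analytic description of the domain of attraction. Theorem 1 also has two rigidity consequences: a limit law of $(U_n-a_n)/b_n$ with sub-Gaussian tails is normal or degenerate, and a limit law of $s_n/b_n$ with bounded support is a point mass.
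\end{remark}

\begin{remark}
On a fixed Wiener chaos, Nualart and Ortiz-Latorre \cite{no} characterized asymptotic normality by concentration of the norm of the Malliavin derivative; see also Herry, Malicet and Poly \cite{hmp}. The equivalence of (a) and (b) is a discrete analogue, in which no moments, no order of chaos and no negligibility of single observations are given in advance.
\end{remark}

\section{Proofs}

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $m$. For a kernel $f$ of order $k$ write
$$T_A(f)=\sum_{I\subset A,\,|I|=k}f(X_I),\qquad T_n=T_{[n]},\qquad R_i(f)=\sum_{i\in I\subset[n],\,|I|=k}f(X_I),$$
and put $\Gamma(f)=\max_{i\le n}R_i(f^2)$. For a function $f$ on $S^k$, let $\|f\|_*$ be the supremum of $\|f(x_J,\cdot)\|$ over all nonempty $J\subset[k]$ and all $x_J$. The choice $J=[k]$ gives the sup-norm. Let $\nu=\lfloor n/m\rfloor$, and let $B_1,\dots,B_m$ be disjoint subsets of $[n]$ of size $\nu$.

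The following properties of the truncation are proved in the Appendix.

\begin{lemma}\label{trunc}
Let $f$ be a kernel of order $k\le m$. In (ii) and (iii) let $n\ge n_0(m)$.
\begin{itemize}
\item[(i)] $\|\bar f\|_*\le1$. For $N\le n$, the probability that $f(X_I)\ne\bar f(X_I)$ for some $I\subset[N]$ is at most $(N/n)\beta(f)$.
\item[(ii)] If $\|f\|_*\le2$, $A\subset[n]$ and $|A|\ge\nu$, then $\E T_A(f^2)^2\le C(\|f\|^2+\|f\|^4)$ and $\P(T_A(f^2)\ge c\|f\|^2)\ge c(\|f\|^2\wedge1)$.
\item[(iii)] $\P(\Gamma(f)\ge c)\ge c(\beta(f)\wedge1)$.
\end{itemize}
\end{lemma}

Hoeffding's decomposition reads $T_A(\bar f_k)=\sum_{j}\binom{|A|-j}{k-j}T_A(\pi_j\bar f_k)$. Comparing it with \eqref{rec} gives
\begin{equation}\label{step}
T_A(\bar f_k)=T_A(g_k)+\frac{|A|-k+1}{n-k+1}\,T_A(f_{k-1}).
\end{equation}
Iterate \eqref{step} and use Lemma \ref{trunc}(i). For $N\le n$, outside an event of probability at most $(N/n)\sum_k\beta(f_k)$, we obtain
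\begin{equation}\label{rep}
\frac{U_A-a_n}{b_n}=f_0+\sum_{k=1}^m\binom nk\binom{|A|}{k}^{-1}T_A(g_k)\quad\text{for all }A\subset[N],\ |A|\ge m.
\end{equation}
For a canonical kernel $g$ of order $k$, the sequence $T_N(g)$ is a martingale, and
\begin{equation}\label{l2}
\E\max_{N\le n}T_N(g)^2\le4\|g\|^2,\qquad\E\sum_{i\le n}R_i(g)^2=k\,\E T_n(g)^2\le\|g\|^2.
\end{equation}

We first deduce the Main Theorem and its corollaries from Theorem 1.

\begin{proof}[\textbf{Proof of Main Theorem}]
\emph{(b) implies (a).} Apply Theorem 1(iii) with $b_n=c_n$. By Theorem 1(ii), $\sum_kkv_{n,k}\to1$, so the limit points of $\sum_kv_{n,k}$ lie in $[1/m,1]$. By the same part, (a) holds with centering $a_n+c_nf_0$ and norming $c_n(\sum_kv_{n,k})^{1/2}$.

\medskip\noindent\emph{(c) implies (a).} Let $E$ be an event that is symmetric in $X_1,\dots,X_n$, and let $G\in\sigma(X_1,\dots,X_N)$ with $N\le n$. Since $\binom Nj\le\frac Nn\binom nj$ for $j\ge1$, the Hoeffding decomposition of $\ind_E$ gives $\operatorname{Var}\P(E\mid X_1,\dots,X_N)\le N/n$ (cf.\ \cite{dks}). Hence
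\begin{equation}\label{indep}
|\P(E\cap G)-\P(E)\P(G)|\le\sqrt{N/n}.
\end{equation}
Let $\tau_K^2$ be the limiting variance in (c) at $t=1/K$. Choose integers $K_N\to\infty$ so slowly that, with $D_N=\tau_{K_N}s_{NK_N}$, we have $(U_N-\theta)/D_N\to_dZ\sim N(0,1)$. Then $\P(D_N=0)\to0$, so a median $d_N$ of $D_N$ is eventually positive. Apply \eqref{indep} with $E=\{D_N\le d_N\}$ and with $E=\{D_N\ge d_N\}$. For $x>0$ this gives
\begin{align*}
\limsup_N\P(|U_N-\theta|>xd_N)&\le2\P(|Z|>x),\\
\limsup_N\P(|U_N-\theta|\le xd_N)&\le2\P(|Z|\le x).
\end{align*}
By the first bound and Theorem 1, every subsequential limit of $(U_N-\theta)/d_N$ is normal or degenerate. By the second, it has no atom at zero. Also $\P(U_N>\theta)\to1/2$, so every such limit is centered and non-degenerate. Thus (a) holds with $a_N=\theta$ and $b_N=d_N(\sum_kv_{N,k})^{1/2}$.

\medskip\noindent Clearly (d) implies (c). It remains to show that \emph{(a) implies \eqref{index} and (d)}, since \eqref{index} contains (b).

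\medskip\noindent\emph{The index.} Assume (a). By Theorem 1, (C) holds, $f_0\to0$ and $\sum_kv_{n,k}\to1$. If $N/n\to t\in(0,1]$ with $N\le n$, and $v_{n,k}\to v_k$ along a subsequence, then $(U_N-a_n)/b_n\to_dN(0,\sum_kv_kt^{-k})$. Compare this with (a) at sample size $N$. The convergence of types theorem gives, for each $\delta>0$ and uniformly in $\delta n\le N\le n$,
\begin{equation}\label{types}
\frac{b_N^2}{b_n^2}=\sum_{k=1}^mv_{n,k}\Bigl(\frac nN\Bigr)^k+o(1),\qquad\frac{a_N-a_n}{b_n}=o(1).
\end{equation}
Let $x_j$ be the probability vector proportional to $(v_{2^j,k})_{k\le m}$. Compute $b^2_{2^{j-1-l}}/b^2_{2^{j-1}}$ from \eqref{types} in two ways, with $n=2^{j-1}$ and with $n=2^j$. We get
$$\sum_kx_{j-1,k}2^{kl}=\frac{\sum_k2^kx_{j,k}2^{kl}}{\sum_k2^kx_{j,k}}+o(1),\qquad l=0,\dots,m-1.$$
The matrix $(2^{kl})$ is invertible, so
$$x_j=\Theta(x_{j-1})+o(1),\qquad\text{where }\Theta(x)_k=\frac{2^{-k}x_k}{\sum_l2^{-l}x_l}.$$

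We use $\kappa(x)=\sum_kkx_k$ as a Lyapunov function, as in the theory of stochastic approximation \cite{ben}. Under $x$, the covariance of $k$ and $2^{-k}$ is negative unless $x$ is a unit vector $e_k$. Hence $\kappa(\Theta x)\le\kappa(x)$, with equality only at unit vectors.

Let $y$ be a non-integer, and let $\delta>0$ be less than its distance to the integers. By compactness, $\kappa(x)-\kappa(\Theta x)$ is bounded away from zero on $\{|\kappa-y|\le\delta\}$. So for large $j$, $\kappa(x_{j-1})\le y$ implies $\kappa(x_j)\le y$. As this holds for every non-integer $y$, the sequence $\kappa(x_j)$ converges. Every limit point $x$ of $(x_j)$ then satisfies $\kappa(\Theta x)=\kappa(x)$. Therefore $x_j\to e_r$ for some $r\in[m]$.

Now \eqref{types} with $n=2^j$ shows that $b_{\lfloor Nt\rfloor}^2/b_N^2\to t^{-r}$ for $t\in(0,1]$. That is, $b_n=n^{-r/2}\ell(n)$ with $\ell$ slowly varying. Using \eqref{types} again, $v_{n,k}\to\ind\{k=r\}$ along the full sequence. Theorem 1(ii) then gives $s_n^2/b_n^2\to_Pr$.

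Finally, $a_{2^j}-a_{2^{j-1}}=o(b_{2^j})$ and $b_{2^j}/b_{2^{j-1}}\to2^{-r/2}$. Hence $a_{2^j}$ has a limit $\theta$, and $a_{2^j}-\theta=o(b_{2^j})$. By \eqref{types}, $a_n-\theta=o(b_n)$. This proves \eqref{index}.

\medskip\noindent\emph{The process.} We may now take $a_n=\theta$. Theorem 1(ii) gives the convergence in (d) on every $[\delta,1]$, so only small $t$ must be controlled. In this step $C$ may depend on $h$, $F$ and $(b_n)$.

For $N\ge m$ put $Y_N=\max_{N\le N'\le2N}|U_{N'}-\theta|$. Use \eqref{rep} for subsets of $[2N]$, with any $n'\ge2N$ in the role of $n$. By \eqref{l2} and (C),
$$\P(Y_N>xb_{n'})\le C\bigl\{N/n'+x^{-2}(n'/N)^{2m}\bigr\}.$$
Potter's bounds \cite{bgt} give $b_{n'}\le Cb_N$ for $n'\ge N$, and $(N/n)^rb_N/b_n\le C(N/n)^{1/4}$ for $m\le N\le n$. Taking $n'=2N\lceil x^\gamma\rceil$ with $\gamma=1/(2m+1)$, we find $\P(Y_N>xb_N)\le Cx^{-\gamma}$ for all $x>0$ and $N\ge m$. Summing over $N=m2^j\le\delta n$ yields
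$$\P\Bigl(\max_{m\le N\le\delta n}(N/n)^r|U_N-\theta|>\eps b_n\Bigr)\le C\eps^{-\gamma}\delta^{\gamma/4}.$$
Since $s_n/b_n\to_P\sqrt r$, (d) follows.

For uniqueness, any $\theta$ in (c) or (d) is an admissible centering in (a), so it is the limit of $U_n$ in probability. Then $r$ is determined by (d) at $t=1$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollaries 1 and 2}]
By \eqref{index}, $s^2_{\lfloor n/2\rfloor}/s_n^2\to_P2^r$, and Corollary 1 follows.

Let $4/3\le p<2$. For canonical $g$ of order $k$, applying the von Bahr--Esseen martingale inequality $k$ times gives $\E|T_n(g)|^p\le Cn^k\E|g|^p$ (cf.\ \cite{gz92}). Suppose $\E|h|^p<\infty$. Approximate $h$ in $L^p$ by bounded kernels, and use \eqref{l2} for the latter. This gives
$$U_n-\E h=\frac mn\sum_{i\le n}\tilde h_1(X_i)+o_P(n^{-2+2/p}).$$
For $p=4/3$ the remainder is $o_P(n^{-1/2})$. If $\tilde h_1(X_1)\in DAN$, then (a) holds with $b_n=n^{-1/2}\ell(n)$ and $\liminf\ell(n)>0$. The index is one, which proves (i).

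If $p>4/3$ and \eqref{don} holds, the index is one and the remainder is $o_P(b_n)$. So the linear term is asymptotically normal, which proves (ii). Part (iii) is Example 2.
\end{proof}

Theorem 1 will follow from three propositions.

\begin{definition}
A sequence $g$ of canonical kernels of fixed order is \emph{diffuse} if $\|g\|=O(1)$, $\|g\|_\op\to0$, and there are canonical kernels $g'$ with $\|g-g'\|+\|g'\|_*\to0$.
\end{definition}

\begin{proposition}
Let $g_1,\dots,g_m$ be diffuse, of orders $1,\dots,m$, with $\|g_k\|^2/k!\to v_k$. Then, jointly in $k$,
$$T_{\nt}(g_k)\longrightarrow_d\sqrt{v_k}\,W_k(t^k)\ \text{ on }D[0,1],$$
and $\sum_{i\le n}R_i(g_k)R_i(g_l)\to_Pkv_k\ind\{k=l\}$. The same holds along subsequences.
\end{proposition}

\begin{proposition}
Let $f$ be a sequence of kernels of order $k\in[m]$. If $T_n(f)$ is asymptotically sub-Gaussian, then $\beta(f/\eps)\to0$ for all $\eps>0$, $\|\bar f\|=O(1)$ and $\|\bar f\|_\op\to0$.
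\end{proposition}

\begin{proposition}
If $\P(s_n>Kb_n)\to0$ and $U_n'$ is an independent copy of $U_n$, then $(U_n-U_n')/b_n$ is asymptotically sub-Gaussian.
\end{proposition}

\begin{proof}[\textbf{Proof of Theorem 1}]
We first check that if $g_k$ and $f_k$ satisfy the three conditions displayed in (C), then $g_k$ is diffuse. Choose $\eta=\eta_n\to0$ with $\beta(f_k/\eta)\to0$, and put $f'=\eta\,\overline{f_k/\eta}$. By Lemma \ref{trunc}(i), $\|f'\|_*\le\eta$, $\|\bar f_k-f'\|_*\le2$ for large $n$, and $\P(T_n((\bar f_k-f')^2)>0)\to0$. Lemma \ref{trunc}(ii) then gives $\|\bar f_k-f'\|\to0$. By Minkowski's inequality, averaging one variable against $F$ does not increase $\|\cdot\|_*$. So $g'=\pi_kf'$ satisfies $\|g'\|_*\le2^k\eta$ and $\|g_k-g'\|\to0$.

Assume (C). Then \eqref{rep} with $N=n$ holds with probability tending to one, and Proposition 1 gives the first limit in (ii). On the same event,
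$$\frac{U_{[n]\setminus\{i\}}-U_n}{b_n}=\sum_{k=1}^m\frac{n}{n-k}\Bigl(\frac knT_n(g_k)-R_i(g_k)\Bigr).$$
As $T_n(g_k)$ is tight, Proposition 1 gives the second limit as well. The ``if'' part of (i) follows from (ii).

For the ``only if'' part, suppose that $T_n(f_k)$ is asymptotically sub-Gaussian. This is the hypothesis when $k=m$. The map $\pi_k$ is a tensor product of orthogonal projections, so it increases neither $\|\cdot\|$ nor $\|\cdot\|_\op$. Hence Proposition 2 gives the three conditions in (C) for this $k$. Then $g_k$ is diffuse, and $T_n(g_k)$ is asymptotically sub-Gaussian by Proposition 1. By \eqref{step}, $T_n(f_{k-1})=T_n(f_k)-T_n(g_k)$ with probability tending to one, so $T_n(f_{k-1})$ is asymptotically sub-Gaussian too. Descending to $k=0$ gives (C).

Part (iii) follows from (i), Proposition 3 and the symmetrization inequality $\P(|U_n-a_n|>x)\le2\P(|U_n-U_n'|>x)$ for a median $a_n$.
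\end{proof}

\begin{proof}[\textbf{Proof of Proposition 1}]
This is the sufficiency half of the theory. It is close to the contraction criteria of \cite{dj,dp,dkp}, and we include a direct proof. By \eqref{l2} and $\|\cdot\|_\op\le\|\cdot\|$, we may replace $g_k$ by $g_k'$. Thus we assume $\|g_k\|_*\to0$.

Let $e_1,\dots,e_q$ be nonempty sets whose union is $V$, such that every point of $V$ lies in at least two of them. Let $\phi_a$ be the kernel $g_{|e_a|}$, evaluated at $x_{e_a}$. We claim that
\begin{equation}\label{diag}
\int\prod_{a=1}^q\phi_a\,d\mu^V\to0,
\end{equation}
unless the $e_a$ split into pairs of equal sets, different pairs being disjoint.

Let $O_a$ be the set of points covered exactly once by $e_1,\dots,e_a$, and $O_a'$ the set of points covered at least twice. Put
$$N_a=\int\Bigl(\int\prod_{b\le a}\phi_b^2\,d\mu^{O_a}\Bigr)^{1/2}d\mu^{O_a'},\qquad N_0=1.$$
The Cauchy--Schwarz inequality in the variables $e_a\cap O_{a-1}$ gives
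$$N_a\le N_{a-1}\|\phi_a\|\ \text{ if }e_a\cap O_{a-1}'=\emptyset,\qquad N_a\le N_{a-1}\|\phi_a\|_*\ \text{ otherwise}.$$
Since $N_q=\int\prod_a|\phi_a|\,d\mu^V$, this proves \eqref{diag} if some point is covered three times.

Otherwise every point is covered exactly twice. Outside the excluded case, we may relabel so that $e_1\cap e_2$ is a nonempty proper subset of $e_1$. Integrating $\phi_1\phi_2$ over the variables $e_1\cap e_2$ gives a function of the variables $e_1\triangle e_2$ with norm at most $\|\phi_1\|_\op\|\phi_2\|\to0$. The same chain of inequalities, applied to this function and $\phi_3,\dots,\phi_q$, proves \eqref{diag}.

Now expand $\E\prod_aT_{\lfloor nt_a\rfloor}(g_{k_a})$ as a sum over index sets $I_1,\dots,I_q$. As the kernels are canonical, a term vanishes unless every index is covered twice or more. There are finitely many intersection patterns, and a pattern on $|V|$ points occurs at most $n^{|V|}$ times. By \eqref{diag}, only disjoint pairs of equal sets contribute in the limit. These give Wick's formula with covariances $v_k(s\wedge t)^k\ind\{k=l\}$. So the finite-dimensional distributions converge, together with all moments.

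For a grid $0=t_0<\dots<t_L=1$, Doob's inequality for fourth moments gives
$$\limsup_n\sum_i\P\Bigl(\sup_{t_{i}\le t\le t_{i+1}}|T_{\nt}(g_k)-T_{\lfloor nt_i\rfloor}(g_k)|>\eps\Bigr)\le\frac{3v_k^2}{\eps^4}\sum_i(t_{i+1}^k-t_i^k)^2.$$
This tends to zero with the mesh, which proves tightness.

Finally, $Q=\sum_iR_i(g_k)R_i(g_l)$ equals $\sum_{I,J}|I\cap J|\,g_k(X_I)g_l(X_J)$, and $\E Q\to kv_k\ind\{k=l\}$. In the expansion of $\E Q^2$ over $I,J,I',J'$, both $I\cap J$ and $I'\cap J'$ are nonempty. By \eqref{diag}, only the terms with $I=J$, $I'=J'$ and $I\cap I'=\emptyset$ survive. Hence $\operatorname{Var}Q\to0$.
\end{proof}

For Propositions 2 and 3 we condition on $2n$ observations and choose $n$ of them at random. This makes all conditional moments finite. We use two standard facts about a multilinear polynomial $G$ of degree at most $m$ in independent variables. Below, $\eps=(\eps_i)$ denotes independent random signs.

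\begin{itemize}
\item[(H)] \emph{Hypercontractivity} (see \cite{moo}, Section 3). If the variables are random signs, standard normal, or Bernoulli$(3/4)$, then $\|G\|_p\le C(m,p)\|G\|_2$ for $p\ge2$. By Minkowski's inequality, the same holds for coefficients in a Euclidean space.
\item[(P)] \emph{The $L^p$ Poincar\'e inequality} (a case of \cite{bblm}, Theorem 2). For real $G$ and $p\ge2$, $\|G(\eps)-\E G(\eps)\|_p\le C\sqrt p\,\bigl\||\nabla G(\eps)|\bigr\|_p$.
\end{itemize}

Let $(\varphi_I)$ be vectors in a Euclidean space, indexed by the $k$-subsets of $[2n]$, where $k\le m$. With $u^I=\prod_{i\in I}u_i$, put
$$\Phi(u)=\sum_I\varphi_Iu^I,\qquad\Phi(A)=\sum_{I\subset A}\varphi_I,\qquad\Phi_j(u)=\sum_{|J|=j}u^J\sum_{I\supset J}\varphi_I.$$
Thus $\Phi(a+b\eps)=\sum_{j=0}^ka^{k-j}b^j\Phi_j(\eps)$ for real $a,b$. From now on $A$ is a uniform random $n$-subset of $[2n]$, independent of everything else.

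\begin{lemma}\label{half}
For $p\ge2$ and $n\ge n_0(m,p)$,
$$c\|\Phi(A)\|_p\le\sum_{j=0}^k\|\Phi_j(\eps)\|_p\le C\|\Phi(A)\|_p,\qquad\|\Phi(A)\|_{2p}\le C(m,p)\|\Phi(A)\|_p.$$
\end{lemma}

The last bound is also a consequence of hypercontractivity on the slice \cite{ly}. What matters here is that $c$ and $C$ do not depend on $p$.

\begin{proof}[\textbf{Proof of Lemma \ref{half}}]
Let $A_l$ be a uniform $l$-subset of $[2n]$. By Jensen's inequality, $\|\Phi(A_l)\|_p/\binom lk$ is non-increasing in $l\ge k$. Hence $\|\Phi(A)\|_p\le C\|\Phi(A_l)\|_p$ for $n/2\le l\le n$, and $\|\Phi(A_l)\|_p\le C\|\Phi(A)\|_p$ for $l\ge n$.

Let $D_q$ contain each index independently with probability $q$. For large $n$, $\P(n/2\le|D_{1/2}|\le n)\ge1/4$. So $\|\Phi(A)\|_p\le C\|\Phi(D_{1/2})\|_p$. Since $\Phi(D_{1/2})$ has the law of $2^{-k}\sum_j\Phi_j(\eps)$, the first inequality follows.

Next,
$$\|\Phi(D_{3/4})\|_p\le C\|\Phi(A)\|_p+\|\Phi(D_{3/4})\|_{2p}\,\P(|D_{3/4}|<n)^{1/(2p)}.$$
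By (H), the last term is at most $\frac12\|\Phi(D_{3/4})\|_p$ for $n\ge n_0(m,p)$. For $b\in[0,1/4]$, we can realize $D_{3/4}$ by including each $i$, independently given $\eps$, with probability $3/4+b\eps_i$. Jensen's inequality then gives
$$\|\Phi(3/4+b\eps)\|_p\le\|\Phi(D_{3/4})\|_p\le C\|\Phi(A)\|_p.$$
Interpolation at $k+1$ values of $b$ bounds each $\|\Phi_j(\eps)\|_p$, which is the second inequality. The third follows from the first two and (H).
\end{proof}

To pass between conditional and unconditional bounds, put
$$\langle Z\rangle_p=\sup_{L>0}\limsup_n\bigl\||Z_n|\wedge L\bigr\|_p$$
for a sequence $Z=(Z_n)$. This is a seminorm, possibly infinite, and is non-decreasing in $p$. It vanishes exactly when $Z_n\to_P0$, and $Z_n$ is tight if it is finite. The sequence is asymptotically sub-Gaussian if and only if $\sup_{p\ge2}\langle Z\rangle_p/\sqrt p<\infty$. We write $\|\cdot\|_{p|X}$ for the conditional $L^p$ norm given $X_1,\dots,X_{2n}$.

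\begin{lemma}\label{transfer}
Let $N_n=\|Z_n\|_{p|X}$ be finite. Then $\langle Z\rangle_p\le\langle N\rangle_p$. If $\|Z_n\|_{2p|X}\le KN_n$ for a constant $K$ and all large $n$, then $\langle N\rangle_p\le2\langle Z\rangle_p$.
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma \ref{transfer}}]
The first claim holds because $\||Z_n|\wedge L\|_{p|X}\le N_n\wedge L$. For the second, let $\lambda^p=2K^{2p}$. On $\{N_n>0\}$,
$$\bigl\||Z_n|\wedge\lambda N_n\bigr\|_{p|X}^p\ge N_n^p-\frac{\|Z_n\|_{2p|X}^{2p}}{(\lambda N_n)^{p}}\ge\frac{N_n^p}{2}.$$
Also $|Z_n|\wedge\lambda L\ge\frac{N_n\wedge L}{N_n}(|Z_n|\wedge\lambda N_n)$. Hence $\E(|Z_n|\wedge\lambda L)^p\ge\frac12\E(N_n\wedge L)^p$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition 2}]
Take $\varphi_I=f(X_I)$, so that $\Phi(A)$ has the law of $T_n(f)$ and $\Phi_k(\eps)=\sum_If(X_I)\eps^I$. By Lemmas \ref{half} and \ref{transfer}, there is a $K$ such that
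\begin{equation}\label{top}
\bigl\langle\|\Phi_k(\eps)\|_{p|X}\bigr\rangle_p\le K\sqrt p\qquad(p\ge2).
\end{equation}
The case $p=2$ shows that $T_n(f^2)$ is tight. Since $\bar f^2\le f^2$, Lemma \ref{trunc}(i) and (ii) give $\|\bar f\|=O(1)$.

Consider the decoupled sum
$$\Psi=\sum_{i_1\in B_1,\dots,i_k\in B_k}f(X_{i_1},\dots,X_{i_k})\,\eps_{i_1}\cdots\eps_{i_k}.$$
Multiply the signs in block $B_l$ by a further random sign $\tau_l$, for $l\le k$, and average $\tau_1\cdots\tau_k\Phi_k$ over $\tau$. The result is $\Psi$. So \eqref{top} holds with $\Psi$ in place of $\Phi_k(\eps)$. By Lemma \ref{transfer}, $\Psi$ is asymptotically sub-Gaussian.

\medskip\noindent\emph{No observation is influential.} Write $\Psi=\sum_{i\in B_1}\eps_i\rho_i$. Given the observations and signs outside $B_1$, the $\rho_i$ are i.i.d.\ and independent of $(\eps_i)_{i\in B_1}$.

Suppose that $\P(\max_i|\rho_i|>\delta)\ge2\delta$ along a subsequence, for some $\delta>0$. Then, with probability at least $\delta$, the conditional probability of $\{|\rho_i|>\delta\}$ is at least $\delta/\nu$. If at least $q$ of the $|\rho_i|$ exceed $\delta$, then $\Psi>q\delta$ with probability at least $2^{-q-1}$ over the signs in $B_1$. By Poisson approximation, for every $q$,
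$$\limsup_n\P(\Psi>q\delta)\ge\delta\,2^{-q-1}e^{-\delta}\delta^q/q!.$$
For large $q$ this contradicts the sub-Gaussian bound. Hence $\max_i|\rho_i|\to_P0$. Given the observations, apply (H) and the Paley--Zygmund inequality to the $\rho_i$ with the largest conditional variance. We obtain
$$\Gamma':=\max_{i_1\in B_1}\sum_{i_2\in B_2,\dots,i_k\in B_k}f(X_{i_1},\dots,X_{i_k})^2\longrightarrow_P0.$$

The law of $\Gamma'$ is unchanged if the blocks are moved by a uniform random permutation of $[n]$. Given the observations, let $i^*$ attain the maximum in $\Gamma(f)$. A given $I\ni i^*$ has $i^*\in B_1$ and one index in each of $B_2,\dots,B_k$ with probability at least $c$. The part of $R_{i^*}(f^2)$ retained in this way lies in $[0,\Gamma(f)]$ and has mean at least $c\Gamma(f)$. So $\Gamma'\ge c\Gamma(f)/2$ with conditional probability at least $c/2$. Therefore $\Gamma(f)\to_P0$. Lemma \ref{trunc}(iii), applied to $f/\eps$, gives $\beta(f/\eps)\to0$ for each real $\eps>0$.

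\medskip\noindent\emph{The operator norm.} Let $1\le j<k$. Let $M$ be the matrix of the values $f(X_{i_1},\dots,X_{i_k})$, with rows indexed by $B_1\times\dots\times B_j$ and columns by $B_{j+1}\times\dots\times B_k$. Let $\Psi^\gamma$ be $\Psi$ with the signs replaced by independent standard normal variables $\gamma_i$.

Replace the signs one at a time, as in the invariance principle of \cite{moo}. The first three moments match, and the coefficient of the $i$th variable has conditional second moment at most $R_i(f^2)$. So, by (H) and H\"older's inequality, for even $p\ge4$,
$$\bigl|\|\Psi\|_{p|X}^p-\|\Psi^\gamma\|_{p|X}^p\bigr|\le C(m,p)\,T_n(f^2)^{p/2-2}\sum_{i\le n}R_i(f^2)^2.$$
The right side is at most $C(m,p)\Gamma(f)T_n(f^2)^{p/2-1}$, which tends to zero in probability. Thus \eqref{top} holds for $\Psi^\gamma$ when $p\ge4$ is even.

We now bound $\Psi^\gamma$ from below, as in \cite{lat}. Write $\Psi^\gamma=\gamma'\cdot M\gamma''$, where $\gamma'$ and $\gamma''$ are the tensor products of the Gaussian vectors of the first $j$ and the last $k-j$ blocks. For a fixed vector $a$, conditioning on all blocks but one gives $\|a\cdot\gamma'\|_p\ge c\sqrt p\,|a|$, and likewise for $\gamma''$. Hence
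$$\|\Psi^\gamma\|_{p|X}\ge c\sqrt p\,\bigl\||M\gamma''|\bigr\|_{p|X}\ge c\sqrt p\sup_{|a|=1}\|M^{\mathsf T}a\cdot\gamma''\|_{p|X}\ge cp\,\|M\|_\op.$$
So $\langle\|M\|_\op\rangle_2\le CK/\sqrt p$ for all even $p\ge4$, which means $\|M\|_\op\to_P0$.

Let $\bar M$ be the same matrix built from $\bar f$. Then $\P(\bar M\ne M)\le\beta(f)\to0$. Moreover $\|\bar M\|^2_\op\le T_n(\bar f^2)$, which is bounded in $L^2$ by Lemma \ref{trunc}(ii). Therefore $\E\|\bar M\|_\op^2\to0$.

Let $u$ on $S^j$ and $u'$ on $S^{k-j}$ have $\|u\|,\|u'\|\le1$. Evaluating them at the row and column tuples gives independent random vectors $\vec u$ and $\vec u\,'$, with $\E|\vec u|^2\le1$ and $\E|\vec u\,'|^2\le1$. Consequently
$$\Bigl(\frac\nu n\Bigr)^k\int\bar f\,u\,u'\,d\mu^k=\E\,\vec u\cdot\bar M\vec u\,'\le\bigl(\E\|\bar M\|_\op^2\bigr)^{1/2}.$$
This proves $\|\bar f\|_\op\to0$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition 3}]
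Let $f=h/\bigl(b_n\binom nm\bigr)$. Let $\varphi_I$ be $f(X_I)$ minus its average over all $m$-subsets of $[2n]$, so that $\Phi_0=0$. Let $\Xi$ be the $\mathbb R^{2n}$-valued polynomial with coefficients $\varphi_I\ind_I$, where $\ind_I$ is the indicator vector of $I$.

For $i\in A$, the $i$th coordinate of $\Xi(A)$ is $\sum_{i\in I\subset A}\varphi_I$. The other coordinates are zero. Let $V(A)^2$ be the sum of squared deviations of the $n$ coordinates in $A$ from their mean $m\Phi(A)/n$. Then
\begin{equation}\label{pyth}
|\Xi(A)|^2=V(A)^2+m^2\Phi(A)^2/n.
\end{equation}
Adding a constant to all $\varphi_I$ does not change $V(A)$. Also
$$U_{[n]\setminus\{i\}}-U_n=-\binom{n-1}m^{-1}\Bigl(R_i(h)-\frac mnT_n(h)\Bigr).$$
So $V(A)$ has the law of $s_n/b_n$ times a constant that tends to one. Thus $\langle V(A)\rangle_p\le K$ for all $p$.

In $\Xi_j(\eps)$, separate the sets $J$ that contain $i$ from those that do not. This shows that its $i$th coordinate is
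$$\partial_i\Phi_{j+1}(\eps)+\eps_i\,\partial_i\Phi_j(\eps),\qquad 0\le j<m.$$
By induction, $|\nabla\Phi_j(\eps)|\le\sum_{l<j}|\Xi_l(\eps)|$. Apply Lemma \ref{half} to $\Phi$, then (P) to each $\Phi_j$ with $j\ge1$, and then Lemma \ref{half} to $\Xi$. For $n\ge n_0(m,p)$ we get
$$\|\Phi(A)\|_{p|X}\le C\sqrt p\,\|\Xi(A)\|_{p|X}.$$
Insert this in \eqref{pyth}. After increasing $n_0$, we find $\|\Xi(A)\|_{p|X}\le2\|V(A)\|_{p|X}$. Therefore
$$\|\Phi(A)\|_{p|X}\le C\sqrt p\,\|V(A)\|_{p|X},$$
and, by Lemma \ref{half} once more,
$$\|V(A)\|_{2p|X}\le\|\Xi(A)\|_{2p|X}\le C(m,p)\|V(A)\|_{p|X}.$$
Lemma \ref{transfer} now gives $\langle\Phi(A)\rangle_p\le CK\sqrt p$. The same holds for $A^c=[2n]\setminus A$. Finally, $\Phi(A)-\Phi(A^c)=(U_A-U_{A^c})/b_n$ has the law of $(U_n-U_n')/b_n$.
\end{proof}

In the two examples it is enough to use the smallest possible order. Averaging a kernel over subtuples raises its order without changing $U_n$.

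\begin{example}
\emph{Every index occurs.} Let $S=\mathbb N\times\{-1,1\}$ with $F\{(j,\pm1)\}=2^{-j-1}$, and put $\phi_j(i,\sigma)=\sigma2^{j/2}\ind\{i=j\}$. Let
$$h(x_1,\dots,x_r)=\sum_{j\ge1}\phi_j(x_1)\cdots\phi_j(x_r).$$
Kernels of this shape are used for the law of the iterated logarithm in \cite{gklz}. This one has all moments of order less than two.

With $J=\lceil\log_2n\rceil$, put $g=(n^rJ)^{-1/2}\sum_{j\le J}\phi_j^{\otimes r}$. Then $g$ is canonical, $\|g\|=1$, $\|g\|_\op^2\le1/J$ and $\|g\|_*^2\le2^r/J$. So $g$ is diffuse. With probability tending to one, the terms $j>J+\sqrt J$ vanish on the sample. After the same normalization, the terms $J<j\le J+\sqrt J$ have squared norm at most $J^{-1/2}$. By Proposition 1, (a) holds with $a_n=0$ and $b_n^2=r!\,n^{-r}\log_2n$. The index is $r$.
\end{example}

\begin{example}
\emph{A degenerate kernel of index one.} Let $X_1$ have independent coordinates $\xi_j,\zeta_j$, $j\ge1$. Here $\xi_j=\pm2^{j/2}$ with probability $2^{-j-1}$ each and is zero otherwise, and $\zeta_j$ is Bernoulli with mean $p_j=2^{-j}/j$. Almost surely only finitely many coordinates are nonzero. Put
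$$h(x,y)=\sum_{j\ge1}j^{-2}\bigl\{\xi_j(x)(1-\zeta_j(y)/p_j)+\xi_j(y)(1-\zeta_j(x)/p_j)\bigr\}.$$
The $j$th term is canonical and has $L^{4/3}$ norm at most $4j^{-7/4}$. So $\E|h|^{4/3}<\infty$ and $\tilde h_1=0$.

Put $J=\log_2n$, $L=\log_2J$, $\omega=\frac12\log_2L$ and $j_1=J-L+\omega$. The terms $j\le j_1$ contribute to $T_n(h)$ a variable with variance $O(n^2\sum_{j\le j_1}j^{-3}2^j)=O(n^3J^{-4}\sqrt L)$. With probability $1-O(L^{-1/2})$, all $\zeta_j$ with $j>j_1$ and all $\xi_j$ with $j>J+\omega$ vanish on the sample. The remaining terms then sum to
$$(n-1)\sum_{i\le n}\ \sum_{j_1<j\le J+\omega}j^{-2}\xi_j(X_i).$$
The part with $j>J$ has variance $O(n^3J^{-4}\omega)$. The part with $j\le J$ is a sum of $n$ independent variables bounded by $O(n^{3/2}J^{-2})$, with total variance asymptotic to $n^3J^{-4}L$. By Lindeberg's theorem, (a) holds with $a_n=0$ and $b_n=2n^{-1/2}J^{-2}L^{1/2}$. The index is one, so \eqref{don} holds with $\theta=0$.
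\end{example}

\section*{Appendix: Proof of Lemma \ref{trunc}}

The arguments adapt those of Lata{\l}a and Zinn \cite{lz}.

\medskip\noindent(i) Clearly $|\bar f|\le1$. Let $x\in S^j$ with $1\le j<k$. If $x$ is heavy, then $\bar f(x,\cdot)=0$. Otherwise $\|\bar f(x,\cdot)\|^2\le w_j(x)\le1$. So $\|\bar f\|_*\le1$.

If $f(X_I)\ne\bar f(X_I)$, then $X_I$ contains a tuple from some $H_l^0$. The expected number of such tuples among $X_1,\dots,X_N$ is at most $\sum_l(N/n)^l\mu^l(H_l^0)\le(N/n)\beta(f)$.

\medskip\noindent(ii) We have $c\|f\|^2\le\E T_A(f^2)\le\|f\|^2$. Only intersecting pairs of index sets contribute to the variance, so
$$\operatorname{Var}T_A(f^2)\le C\sum_{j=1}^k\int\|f(x,\cdot)\|^4\,\mu^j(dx)\le C\|f\|^2.$$
This gives the first bound, and the Paley--Zygmund inequality gives the second.

\medskip\noindent(iii) We first show, by downward induction on $j$, that every $x\in H_j$ satisfies
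\begin{equation}\label{heavy}
\P\Bigl(\sum_{I\subset B_{j+1}\cup\dots\cup B_k,\ |I|=k-j}f(x,X_I)^2\ge c\Bigr)\ge c.
\end{equation}
For $j=k$ this is the definition of $H_k$. Let $j<k$. One of the integrals in $w_j(x)$, say the $l$th, exceeds $1/k$. Denote its integrand by $u(y)$, $y\in S^{l-j}$. It is symmetric and at most one.

Fix $y'\in S^i$ with $1\le i<l-j$. If $(x,y')$ is heavy, then $u(y',\cdot)=0$. Otherwise $\int u(y',\cdot)\,d\mu^{l-j-i}\le w_{j+i}(x,y')\le1$, because a $j$-clean tuple is $(j+i)$-clean. Thus $\|\sqrt u\|_*\le1$. By (ii), $T_{B_{j+1}}(u)\ge c$ with probability at least $c$.

If $l=k$, this gives \eqref{heavy}, since $u\le f(x,\cdot)^2$. If $l<k$, then on this event $(x,X_I)\in H_l$ for some $I\subset B_{j+1}$. The induction hypothesis, applied to this tuple and the independent blocks $B_{l+1},\dots,B_k$, gives \eqref{heavy}.

Now choose $l$ with $\mu^l(H_l^0)\ge\beta(f)/k$. As before, a section of $\ind_{H_l^0}$ at $x\in S^j$, $1\le j<l$, vanishes if $x$ is heavy, and has integral at most $w_j(x)\le1$ otherwise. By (ii), with probability at least $c(\beta(f)\wedge1)$, there is a set $J\subset B_1$ with $X_J\in H_l$. Apply \eqref{heavy} to $X_J$, conditionally on the observations in $B_1$. The sum in \eqref{heavy} is then at most $R_i(f^2)$ for any $i\in J$, and so at most $\Gamma(f)$. \qed

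\end{document}
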